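\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\newcommand{\p}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\ch}{\mathfrak{q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sub}{{\rm Sub}}

\begin{document}

\title{A note on deciding inclusions between bounds for the broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We compare rate regions for broadcast channels with any number of receivers and auxiliary random variables. The auxiliaries have an unrestricted joint distribution, and each constraint bounds a non-negative rational combination of rates by a non-negative rational combination of conditional mutual informations with single outputs. We show that one such region lies inside another for every channel if and only if this can be proved by a {\em randomized substitution} of auxiliaries. Hence inclusion is {\em decidable}, and the worst-case ratio of two regions is either infinite or a computable algebraic number. We then settle whether the UVW outer bound improves on the Nair--El Gamal outer bound when there is a common message. It does, already for a semi-deterministic channel with twelve inputs, and the worst-case ratio is exactly $29/27$.
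\end{abstract}

\section{Introduction}

Several outer bounds for the discrete memoryless broadcast channel that look different have turned out to be equal, and each such identity has needed its own argument. Nair \cite{nai11} reduced the New-Jersey bound \cite{lks08} to the UVW bound, and showed that it agrees with the bound of Nair and El Gamal \cite{nae07} when there is no common message. He left open whether it is ever smaller. This note gives a criterion that decides every question of this form for a large class of regions (Bound \ref{bd:gen}), and answers that particular one. Alphabets are finite, rates are non-negative, and logarithms are to base two.

\begin{bound}
\label{bd:ne}
[Nair--El Gamal region: \cite{nae07}] The closure of the set of triples $(R_0,R_1,R_2)$ such that
\begin{align*}
R_0 &\le \min\{I(W;Y),I(W;Z)\}\\
R_0+R_1 &\le I(U,W;Y)\\
R_0+R_2 &\le I(V,W;Z)\\
R_0+R_1+R_2 &\le I(U,W;Y)+I(X;Z|U,W)\\
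R_0+R_1+R_2 &\le I(V,W;Z)+I(X;Y|V,W)
\end{align*}
for some Markov chain $(U,V,W)\to X\to(Y,Z)$.
\end{bound}

\begin{bound}
\label{bd:uvw}
[UVW region: \cite{nai11}] The set of triples $(R_0,R_1,R_2)$ such that
\begin{align*}
R_0 &\le \min\{I(W;Y),I(W;Z)\}\\
R_0+R_1 &\le \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)\\
R_0+R_2 &\le \min\{I(W;Y),I(W;Z)\}+I(V;Z|W)\\
R_0+R_1+R_2 &\le \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(X;Z|U,W)\\
R_0+R_1+R_2 &\le \min\{I(W;Y),I(W;Z)\}+I(V;Z|W)+I(X;Y|V,W)
\end{align*}
for some Markov chain $(U,V,W)\to X\to(Y,Z)$.
\end{bound}

\begin{remark}
We use the following facts about these regions.
\begin{itemize}
\item Bound \ref{bd:uvw} is an outer bound to the capacity region, and its auxiliaries can be restricted to alphabets whose sizes depend only on that of $X$ \cite{nai11}. In particular it is closed. Clearly Bound \ref{bd:uvw} $\subseteq$ Bound \ref{bd:ne}.
\item In \cite{nae07}, $U$ and $V$ are independent and the last terms are $I(V;Z|U,W)$ and $I(U;Y|V,W)$. This gives the same region. One inclusion is data processing. For the other, append a uniform key to $U$, and the modular sum of $X$ and the key to $V$, so that $X$ is a function of $(U,V)$. Then shift $U$ and $V$ by independent uniform amounts and append the shifts to $W$, as in \cite{naw08,nai11}. No term of Bound \ref{bd:ne} changes.
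\end{itemize}
\end{remark}

Both regions belong to the following class, in which the channel has outputs $Y_1,\dots,Y_K$ and the number of rates is arbitrary.

\begin{bound}
\label{bd:gen}
[General form] Fix a finite list of inequalities. In each of them, a non-negative rational combination of the rates is at most a non-negative rational combination of terms
\[
I(U_S;Y_j|U_{S'})\quad\mbox{and}\quad I(X;Y_j|U_S),\qquad S,S'\subseteq\{1,\dots,k\},\quad 1\le j\le K,
\]
where $U_S=(U_i:i\in S)$. The region is the closure of the set of rate vectors satisfying the list for some Markov chain $(U_1,\dots,U_k)\to X\to(Y_1,\dots,Y_K)$.
\end{bound}

The usual way to show that one such region lies inside another is to build the auxiliaries of the second from those of the first, possibly at random. Our main result, Claim \ref{cl:main}, is that this method is complete: it proves every inclusion that holds for all channels, including inclusions up to a constant factor. Decidability follows (Claim \ref{cl:dec}). The work lies in constructing, in Section \ref{se:con}, channels that have a prescribed family of auxiliaries and essentially no others. Section \ref{se:uvw} compares Bounds \ref{bd:ne} and \ref{bd:uvw}.

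\begin{remark}
The closest earlier work is as follows.
\begin{itemize}
\item Particular equivalences are proved in \cite{naw08,nai11} for outer bounds and in \cite{lkp11} for inner bounds. Random mixing of auxiliaries is a standard device; see \cite{gp80,lkp11}.
\item Li \cite{li23a} gave an automated method that proves inclusions between much more general regions by searching for auxiliaries. A failed search does not disprove an inclusion. In full generality no algorithm can decide such statements, since conditional information inequalities are already undecidable \cite{li23b}.
\item The UVW bound is not always tight \cite{ggny14}, and it has been improved using auxiliary receivers \cite{gn22,gln26}. To our knowledge these results do not separate Bound \ref{bd:ne} from Bound \ref{bd:uvw}.
\item Bound \ref{bd:gen} allows no independence or equality constraints, no terms with two outputs, and no terms such as $I(U;V|W)$. It covers the New-Jersey bound through \cite{nai11}. It does not cover Marton's inner bound or the auxiliary receiver bounds.
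\end{itemize}
\end{remark}

\section{The equivalence between inclusion and substitution}
\label{se:eq}

\subsection{Lattices of auxiliaries}

All lattices are finite, with least element $\bot$, greatest element $\top\ne\bot$, and join $\vee$. Let $P$ be a lattice. A {\em $P$-system} for a channel $\ch$ is an input $X$ together with random variables $(A_p)_{p\in P}$ such that
\begin{itemize}
\item $(A_p)_{p\in P}\to X\to(Y_1,\dots,Y_K)$ is a Markov chain;
\item $A_p$ is a function of $A_{p'}$ whenever $p\le p'$, and $X$ is a function of $A_\top$.
\end{itemize}
A {\em profile} on $P$ is a tuple $a=(a_1,\dots,a_K)$ of non-increasing real functions on $P$ that vanish at $\top$. The profile of a $P$-system is
\[
a_j(p)=I(X;Y_j|A_p).
\]
It is non-increasing because $a_j(p)-a_j(p')=I(A_{p'};Y_j|A_p)$ for $p\le p'$.

A {\em bound $\B$ on $P$} is a list of inequalities as in Bound \ref{bd:gen}, whose terms are differences $a_j(p)-a_j(p')$ with $p\le p'$. We write $\B[a]$ for the set of rate vectors satisfying the list. We write $\B(\ch)$ for the closure of the union of $\B[a]$ over the profiles of all $P$-systems for $\ch$. Increasing $a_j(\bot)$ can only enlarge $\B[a]$, so in this union we may take $A_\bot$ to be constant.

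\begin{claim}
\label{cl:share}
Every region of the form in Bound \ref{bd:gen} equals $\B(\ch)$ for a bound $\B$ on the lattice of subsets of $\{1,\dots,k\}$ with a new greatest element $\top$ added.
\end{claim}

\begin{IEEEproof}
Define $\B$ by writing $a_j(S')-a_j(S\cup S')$ for $I(U_S;Y_j|U_{S'})$, and $a_j(S)-a_j(\top)$ for $I(X;Y_j|U_S)$. Given auxiliaries, take $A_S=U_S$ and $A_\top=(U_1,\dots,U_k,X)$.

Conversely, take a system with $A_\emptyset$ constant. We use additive secret sharing \cite{bl90}, in the spirit of the modular shift in \cite{naw08,nai11}. Regard each $A_S$ with $S\ne\emptyset$ as an element of a cyclic group. Draw shares $(N_{S,i})_{i\in S}$ uniformly subject to their sum being $A_S$, with fresh randomness for each $S$. Put $U_i=(N_{S,i}:S\ni i)$.

The tuple $U_S$ contains all shares of $A_{S'}$ if $S'\subseteq S$. Otherwise it contains a proper subset of them, and these are uniform and independent of the system. Hence $U_S$ determines $A_S$, and the conditional law of $U_S$ given the whole system depends only on $A_S$. Therefore $I(X;Y_j|U_S)=I(X;Y_j|A_S)$ for all $S$ and $j$.
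\end{IEEEproof}

\subsection{Substitutions}

Let $Q$ be a second lattice. A {\em substitution} is an order-preserving map $\phi:Q\to P$ with $\phi(\top)=\top$. For a profile $a$ on $P$, let $\Sub_Q(a)$ be the convex hull of the finitely many profiles $a\circ\phi$. Thus $b\in\Sub_Q(a)$ means that
\[
b_j(q)=\E\,a_j(\Phi(q))\qquad\mbox{for all } j \mbox{ and } q\in Q,
\]
for some random substitution $\Phi$.

If $a$ is the profile of a $P$-system for $\ch$, then every $b\in\Sub_Q(a)$ is the profile of a $Q$-system for $\ch$. Indeed, draw $\Phi$ independently of everything else and set
\begin{equation}
\label{eq:sub}
B_q=(\Phi,A_{\Phi(q)}).
\end{equation}
The next claim, proved in Section \ref{se:con}, says that on some channels essentially nothing else is possible. Distances between profiles are in the maximum norm.

\begin{claim}
\label{cl:real}
Let $P,Q$ be lattices, $a$ a profile on $P$, and $\epsilon>0$. There is a channel $\ch$ such that
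\begin{itemize}
\item some $P$-system for $\ch$ has a profile within $\epsilon$ of $a$;
\item every $Q$-system for $\ch$, with any input distribution, has a profile within $\epsilon$ of $\Sub_Q(a)$.
\end{itemize}
\end{claim}

\begin{claim}
\label{cl:main}
[Main result] Let $\B$ and $\B'$ be bounds on $P$ and $Q$ respectively, with the same rates and receivers, and let $\rho>0$. The following are equivalent.
\begin{enumerate}
\item $\B(\ch)\subseteq\rho\,\B'(\ch)$ for every channel $\ch$.
\item For every profile $a$ on $P$ and every $R\in\B[a]$, there is $b\in\Sub_Q(a)$ with $R/\rho\in\B'[b]$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
That 2) implies 1) follows from \eqref{eq:sub} on taking closures.

Assume 1), and let $R\in\B[a]$. Let $\ch_n$ be the channel of Claim \ref{cl:real} for $\epsilon=1/n$, and let $a^n$ be the profile of its $P$-system. The right sides of the inequalities of $\B$ are non-negative at $a^n$ and converge to their values at $a$. Hence $\theta_nR\in\B[a^n]$ for some $\theta_n\to1$.

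By 1), $\theta_nR/\rho\in\B'(\ch_n)$. So there are profiles $b^n$ of $Q$-systems for $\ch_n$, and points $R^n\in\B'[b^n]$, with $R^n\to R/\rho$. Each $b^n$ is within $1/n$ of the compact set $\Sub_Q(a)$. A subsequence therefore converges to some $b\in\Sub_Q(a)$, and $R/\rho\in\B'[b]$.
\end{IEEEproof}

\subsection{Decidability of inclusion}

The {\em worst-case ratio} of $\B$ to $\B'$ is the infimum of the numbers $\rho$ for which 1) holds. It is infinite if there are none.

\begin{claim}
\label{cl:dec}
There is an algorithm that, given two regions of the form in Bound \ref{bd:gen}, decides whether the first is contained in the second for every channel, and computes their worst-case ratio. If finite, this ratio is an algebraic number.
\end{claim}

\begin{IEEEproof}
Pass to lattices by Claim \ref{cl:share}. Condition 2) of Claim \ref{cl:main} quantifies over finitely many real numbers: the entries of $a$ and $R$, and the probabilities of the substitutions. Its constraints are polynomial in these numbers and in $\rho$, with rational coefficients. By Tarski's theorem \cite{tar51}, the quantifiers in such a formula can be eliminated effectively. The admissible $\rho$ therefore form a computable finite union of intervals whose finite endpoints are algebraic.
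\end{IEEEproof}

\section{Channels with prescribed auxiliaries}
\label{se:con}

We now prove Claim \ref{cl:real}. By an {\em upper set} we mean a subset $F\subseteq P$ that is closed upwards, contains $\top$, and does not contain $\bot$. For $0\le r<a_j(\bot)$ the set $\{p:a_j(p)\le r\}$ is an upper set. Integrating over $r$ gives weights $\lambda_j(F)\ge0$ with
\begin{equation}
\label{eq:layer}
a_j(p)=\sum_F\lambda_j(F)\,1\{p\notin F\},\qquad \sum_F\lambda_j(F)=a_j(\bot).
\end{equation}
So for each $F$ we want an output that is predictable from $A_p$ for any single $p\in F$, and is otherwise unpredictable. A common function of these variables would not do, since that function would itself be a new auxiliary. Instead we make the input a graph, and erase a random part of it that always includes the edges which any one of these variables fails to reveal.

Put $N=|P|$ and $\|a\|=\max_ja_j(\bot)$. Choose $\delta\in(0,1)$ with $4\delta\|a\|\le\epsilon$, and an integer $T\ge N|Q|/\delta$. Choose an integer $C_T\ge\|a\|$ so large that every $C\ge C_T$ satisfies
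\begin{equation}
\label{eq:par}
N^2|Q|^2\,2^{-C}\le\frac\delta2,\qquad \frac{3+\log N+N\log(NC^2)}{C}\le\frac\delta2 .
\end{equation}
Finally choose integers $C_{T-1},\dots,C_1$ with $\delta C_t\ge3C_{t+1}$.

\subsection{The input alphabet}

For $0\le t\le T$ we define a set $\Omega_t$ and maps $f^t_p$ on it, one for each $p\in P$. A {\em $p$-cell} of $\Omega_t$ is a level set of $f^t_p$, and $[g]_p$ denotes the $p$-cell containing $g$.

Let $\Omega_0$ consist of all tuples $\xi=(\xi_m)_{m\in P\setminus\{\top\}}$ of binary strings of length $3C_1+1$, and put
\[
f^0_p(\xi)=(\xi_m:p\not\le m).
\]
For $t\ge1$, take a new vertex $o$. Let $\Omega_t$ consist of the simple graphs $G$ on the vertex set $\Omega_{t-1}\cup\{o\}$ that have exactly two vertices of odd degree, one of which is $o$. The other is called the {\em end} of $G$.

A pair of vertices is {\em inside} a set $O\subseteq\Omega_{t-1}$ if both vertices lie in $O$. Let $G\ominus O$ be the graph obtained from $G$ by deleting the edges inside $O$. If $G$ has end $g$, put
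\[
f^t_p(G)=\big([g]_p,\;G\ominus[g]_p\big).
\]
This construction is a variant of the iterated mod-2 homology covers of graphs used, for example, in \cite{ags12}.

\begin{claim}
\label{cl:tower}
The maps $f^t_p$ have the following properties.
\begin{enumerate}
\item If $p\le p'$, then $f^t_p$ is a function of $f^t_{p'}$. For all $p,p'$, the map $f^t_{p\vee p'}$ is a function of $(f^t_p,f^t_{p'})$. The map $f^t_\top$ is injective.
\item If $t\ge1$ and $G$ is uniform on a $p$-cell of $\Omega_t$, then its end is uniform on a $p$-cell of $\Omega_{t-1}$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
For $t=0$, part 1) holds because $p\vee p'\not\le m$ exactly when $p\not\le m$ or $p'\not\le m$. Suppose it holds for $t-1$, so that $[g]_{p\vee p'}=[g]_p\cap[g]_{p'}$ and $[g]_\top=\{g\}$. A pair is inside an intersection exactly when it is inside both sets, and no pair is inside a singleton. This gives part 1) for $t$.

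A $p$-cell of $\Omega_t$ consists of the graphs whose end lies in a given $p$-cell $\Gamma$ and for which $G\ominus\Gamma$ is given. For distinct $g,g'\in\Gamma$, toggling the edge $\{g,g'\}$ is a bijection between its members with end $g$ and its members with end $g'$. This proves part 2).
\end{IEEEproof}

The input alphabet is $\Omega_T$. Put $X_T=X$, let $X_{t-1}$ be the end of $X_t$, and write $A^t_p=f^t_p(X_t)$. Note that $A^{t-1}_p$ is a function of $A^t_p$.

Let $\nu$ be a distribution of $X$, and let $x$ be in its support. For $1\le t\le T$ we say that $p$ is
\begin{align*}
\mbox{{\em known} at level } t &\quad\mbox{if}\quad \nu\{A^t_p=A^t_p(x)\}\ge2^{-\delta C_t},\\
\mbox{{\em hidden} at level } t &\quad\mbox{if}\quad \nu\{A^{t-1}_p=A^{t-1}_p(x)\}<2^{-3C_t}.
\end{align*}
The probability $\nu\{A^t_p=A^t_p(x)\}$ is non-increasing in $t$, so the two cases are exclusive. Since $\delta C_t\ge3C_{t+1}$, an element that is not known at some level is hidden at all later levels. Hence
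\begin{equation}
\label{eq:one}
\mbox{for each $p$, there is at most one level at which $p$ is neither known nor hidden.}
\end{equation}

\subsection{The outputs}

Fix a level $t\ge1$ and an upper set $F$. Write $C=C_t$ and $n=NC^2$. For each $p\in F$, give each $p$-cell $\Gamma$ of $\Omega_{t-1}$ a colour $\chi_p(\Gamma)\in\{1,\dots,n\}$. All colours are independent and uniform. Define
\begin{align*}
c_p&=\chi_p([X_{t-1}]_p),\qquad p\in F,\\
O&=\{g\in\Omega_{t-1}:\ \chi_p([g]_p)=c_p \mbox{ for some } p\in F\},\\
J&=\big((c_p)_{p\in F},\;X_t\ominus O\big).
\end{align*}
Let $h$ be an independent, uniformly random function from the set of possible values of $J$ to $\{0,1\}^C$. The {\em state} is $\Sigma=(\chi,h)$, and it is independent of $X$. For $X\sim\nu$ put
\[
e_{t,F}(\nu)=\frac1{C}\,H(h(J)\,|\,\Sigma).
\]

\begin{claim}
\label{cl:atom}
For every distribution $\nu$,
\begin{align}
e_{t,F}(\nu)&\le\nu\{\mbox{no $p\in F$ is known at level $t$}\}+2\delta,\label{eq:up}\\
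e_{t,F}(\nu)&\ge\nu\{\mbox{every $p\in F$ is hidden at level $t$}\}-\delta.\label{eq:low}
\end{align}
\end{claim}

\begin{IEEEproof}
Given $\chi$, the set $O$ is determined by $(c_p)_{p\in F}$, and it contains $[X_{t-1}]_p$ for every $p\in F$. So for any single $p\in F$, the variable $J$ is determined by $\chi$, the colour vector, and $A^t_p$. On the event that some $p\in F$ is known, $J$ therefore takes at most $N2^{\delta C}n^N$ values for each state. Conditioning on whether this event occurs gives
\[
H(h(J)|\Sigma)\le1+\log N+\delta C+N\log n+C\,\nu\{\mbox{no $p\in F$ is known}\}.
\]
Together with \eqref{eq:par} this proves \eqref{eq:up}.

We turn to \eqref{eq:low}. Let $\mu$ be the probability that every $p\in F$ is hidden. We may assume $\mu>0$. Let $\nu'$ be $\nu$ conditioned on this event. By concavity of entropy, $e_{t,F}(\nu)\ge\mu\,e_{t,F}(\nu')$.

Draw $M=2^C$ independent inputs from $\nu'$. Let $G_1,\dots,G_M$ be their graphs at level $t$, with ends $g_1,\dots,g_M$. Call the sample {\em separated} if no two of the ends lie in a common $p$-cell with $p\in F$. Under $\nu'$ each such cell has probability at most $2^{-3C}/\mu$. So the sample is separated with probability at least $1-N2^{-C}/\mu$.

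Let $X$ be the $L$-th sampled input, where $L$ is independent and uniform. Then $X\sim\nu'$. We will show that, conditioned on any separated sample,
\begin{equation}
\label{eq:sep}
H(h(J)|\Sigma)\ge C-3-\log N.
\end{equation}
Since conditioning on the sample does not increase entropy, this gives
\[
e_{t,F}(\nu)\ge\mu-N2^{-C}-\frac{3+\log N}{C}\ge\mu-\delta.
\]

Fix a separated sample. To prove \eqref{eq:sep} we list-decode $L$ from $(J,\Sigma)$, using the halving algorithm of learning theory \cite{lit88}. Fix an order on the pairs of vertices. For an index $i$ and a set $O\subseteq\Omega_{t-1}$, start with the list of all $M$ graphs and repeat the following steps.
\begin{itemize}
\item Let $G^*$ consist of the pairs that are edges in more than half of the listed graphs.
\item If $G^*$ and $G_i$ agree on every pair not inside $O$, stop and output $G^*$.
\item Otherwise select the first pair not inside $O$ on which they differ. Remove from the list all graphs that differ from $G_i$ on that pair.
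\end{itemize}
Each selection at least halves the list and keeps $G_i$, so at most $C$ pairs are selected. The procedure uses only $O$ and $G_i\ominus O$. When $i=L$ and $O$ is the random set defined above, it can therefore be run from $(J,\Sigma)$.

Fix $L=i$, and first consider the run with the non-random set $O_i=\bigcup_{p\in F}[g_i]_p$. Its output $G^*$ differs from $G_i$ only inside $O_i$. Hence in $G^*$ the vertex $o$ has odd degree, and every other vertex outside $O_i$ has even degree. Every graph has an even number of vertices of odd degree. So $G^*$ has a vertex of odd degree other than $o$, and every such vertex lies in $O_i$.

The actual set $O$ contains $O_i$. If none of the pairs selected in the run with $O_i$ is inside $O$, the two runs are identical. Each selected pair has a vertex $g\notin O_i$. If $g=o$, then $g\notin O$. Otherwise $[g]_p\ne[g_i]_p$ for all $p\in F$, so $g\in O$ with probability at most $N/n$. Thus the runs differ with probability at most $CN/n=1/C$.

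The decoder takes the first vertex $g^*\ne o$ of odd degree in its output graph, and lists the indices $i'$ with $g^*\in O_{i'}$. If there is no such vertex, it lists nothing. By separation each $p\in F$ contributes at most one index, so there are at most $N$ of them. They include $L$ with probability at least $1-1/C$. Fano's inequality for lists gives $H(L|J,\Sigma)\le2+\log N$, and so
\[
H(J|\Sigma)\ge I(L;J|\Sigma)\ge C-2-\log N.
\]
Finally, given $\chi$ the variable $J$ has at most $M$ possible values. The expected number of these with the same image under $h$ as the actual value is at most $1+(M-1)/M$. By Jensen's inequality, $H(J|h(J),\Sigma)\le1$. This proves \eqref{eq:sep}.
\end{IEEEproof}

We can now define the channel. Independently for each receiver $j$, it chooses the pair $(t,F)$ with probability $\lambda_j(F)/(TC_t)$, draws the corresponding state $\Sigma$, and outputs
\[
Y_j=(t,F,\Sigma,h(J)).
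\]
These probabilities sum to at most $\|a\|/C_T\le1$. With the remaining probability, $Y_j$ is an erasure. For $X\sim\nu$ we then have
\begin{equation}
\label{eq:mi}
I(X;Y_j)=\sum_F\lambda_j(F)\,\frac1T\sum_{t=1}^Te_{t,F}(\nu).
\end{equation}

\subsection{Proof of Claim \ref{cl:real}}

For the first assertion, take $X$ uniform and $A_p=A^T_p$. This is a $P$-system by Claim \ref{cl:tower}. Let $\nu$ be the law of $X$ given a value of $A_p$.

If $p'\le p$, then $p'$ is known at every level. Suppose $p'\not\le p$. By part 2) of Claim \ref{cl:tower}, under $\nu$ the variable $X_0$ is uniform on a $p$-cell, so its coordinate $\xi_p$ is uniform. This coordinate has $3C_1+1$ bits and is part of $A^0_{p'}$. Hence $p'$ is hidden at every level.

By Claim \ref{cl:atom}, $e_{t,F}(\nu)$ is therefore within $2\delta$ of $1\{p\notin F\}$. By \eqref{eq:layer} and \eqref{eq:mi}, the profile of the system is within $2\delta\|a\|$ of $a$.

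For the second assertion, let $(B_q)_{q\in Q}$ be any $Q$-system, and let $\nu_q$ be the conditional law of $X$ given $B_q$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the system. Say that $p$ is {\em known to $q$}, or {\em hidden from $q$}, if it is known, or hidden, at level $\tau$ for the distribution $\nu_q$ and the point $X$. We exclude two kinds of events.
\begin{itemize}
\item For some $p$ and $q$, the element $p$ is neither known to nor hidden from $q$. By \eqref{eq:one} this has probability at most $N|Q|/T\le\delta$.
\item For some $p,p'$ and some $q\le q'$, both $p$ and $p'$ are known to $q$, but $p\vee p'$ is hidden from $q'$.
\end{itemize}
To bound the second event, fix $p,p',q,q'$ and $\tau=t$. If $p$ and $p'$ are known to $q$, then by part 1) of Claim \ref{cl:tower}, $A^t_{p\vee p'}$ lies in a set of at most $2^{2\delta C_t}$ values. This set is determined by $B_q$, and hence by $B_{q'}$. If $p\vee p'$ is hidden from $q'$, the actual value of $A^t_{p\vee p'}$ has probability less than $2^{-3C_t}$ given $B_{q'}$. Both happen with probability at most $2^{2\delta C_t-3C_t}\le2^{-C_t}$. By a union bound and \eqref{eq:par}, the two kinds of events have total probability at most $2\delta$.

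Suppose neither occurs, and let $D_q$ be the set of elements known to $q$. Then
\[
p,p'\in D_q \mbox{ and } q\le q'\quad\Longrightarrow\quad p\vee p'\in D_{q'}.
\]
So $D_q$ is closed under joins and increases with $q$. Also $D_\top=P$, since $B_\top$ determines $X$. Let $\Phi(q)$ be the greatest element of $D_q$, or $\bot$ if $D_q$ is empty. Then $\Phi$ is a substitution. For each upper set $F$, the following three statements are equivalent:
\[
\Phi(q)\notin F;\qquad\mbox{no $p\in F$ is known to $q$};\qquad\mbox{every $p\in F$ is hidden from $q$}.
\]

On the excluded events let $\Phi\equiv\top$. Applying Claim \ref{cl:atom} to $\nu_q$ and averaging gives
\[
\big|\,\E\,e_{\tau,F}(\nu_q)-\p(\Phi(q)\notin F)\,\big|\le4\delta.
\]
By \eqref{eq:layer} and \eqref{eq:mi}, for all $j$ and $q$,
\[
\big|\,I(X;Y_j|B_q)-\E\,a_j(\Phi(q))\,\big|\le4\delta\|a\|\le\epsilon.
\]
This proves Claim \ref{cl:real}, and with it Claims \ref{cl:main} and \ref{cl:dec}.

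\section{The gap between Bound \ref{bd:ne} and Bound \ref{bd:uvw}}
\label{se:uvw}

Both regions are bounds on the lattice $P_5=\{\bot,w,u,v,\top\}$, in which $\bot<w<u,v<\top$ and $u,v$ are incomparable. The correspondence is $A_w=W$, $A_u=(U,W)$, $A_v=(V,W)$.

We describe a profile by the numbers $y_p=a_1(\bot)-a_1(p)$ and $z_p=a_2(\bot)-a_2(p)$. For a system with $A_\bot$ constant, these are $I(A_p;Y)$ and $I(A_p;Z)$. Put $d_p=y_p-z_p$ and $R_s=R_0+R_1+R_2$. Bound \ref{bd:ne} becomes
\begin{equation}
\label{eq:ne}
\begin{gathered}
R_0\le\min\{y_w,z_w\},\qquad R_0+R_1\le y_u,\qquad R_0+R_2\le z_v,\\
R_s\le z_\top+d_u,\qquad R_s\le y_\top-d_v.
\end{gathered}
\end{equation}
Bound \ref{bd:uvw} subtracts $\max\{d_w,0\}$ from the two right sides that involve $u$, and $\max\{-d_w,0\}$ from the two that involve $v$. In particular the two sets of inequalities agree when $d_w=0$.

There is no loss in assuming that substitutions fix $\bot$, since this only increases the right sides. We write a substitution as $(\phi(w),\phi(u),\phi(v))$.

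\subsection{The worst-case ratio}

\begin{claim}
\label{cl:ratio}
For every channel, Bound \ref{bd:ne} is contained in $\frac{29}{27}$ times Bound \ref{bd:uvw}. No smaller constant has this property.
\end{claim}

\begin{IEEEproof}
We check condition 2) of Claim \ref{cl:main}. Let $R$ satisfy \eqref{eq:ne}. If $d_w=0$ there is nothing to prove, so by symmetry assume $d_w>0$.

If $d_v\ge0$, use the substitution $(v,\top,v)$. The inequalities of Bound \ref{bd:uvw} reduce to $R_0+R_2\le z_v$ and $R_s\le y_\top-d_v$, and these hold.

Otherwise put
\[
\alpha=z_w\ge0,\quad \beta=d_w>0,\quad \gamma=-d_v>0,\qquad \eta=\frac{\alpha}{\alpha+\beta},\quad\theta=\frac{\beta}{\beta+\gamma},
\]
and use the following random substitution:
\[
\begin{array}{c|cccc}
\Phi & (\bot,w,v) & (\bot,u,v) & (w,u,v) & (v,\top,v)\\ \hline
\mbox{probability} & \frac2{29} & \frac{27}{29}(1-\eta) & \frac{27}{29}\eta(1-\theta) & \frac{27}{29}\eta\theta
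\end{array}
\]
Mark the new profile by primes. Since $(1-\theta)\beta=\theta\gamma$, we have $d'_w=0$. It is thus enough to check \eqref{eq:ne} for $\frac{27}{29}R$ and the new profile.

The right sides that involve $v$ are unchanged. Also $y'_u\ge\frac{27}{29}y_u$, and
\[
z'_w=y'_w\ge\tfrac{27}{29}\,\eta\,y_w=\tfrac{27}{29}\,\alpha\ge\tfrac{27}{29}R_0.
\]
For the remaining inequality we use
\[
z_\top+d_u\ge R_s,\qquad z_\top+d_\top=y_\top\ge R_s-\gamma,\qquad z_\top+d_w\ge\alpha+2\beta+\gamma.
\]
The last of these holds because $z_\top\ge z_v=y_v+\gamma\ge y_w+\gamma$. Hence
\[
z_\top+d'_u\ge\tfrac{27}{29}(R_s-\eta\theta\gamma)+\tfrac2{29}(\alpha+2\beta+\gamma).
\]
This is at least $\frac{27}{29}R_s$ provided that
\[
27\alpha\beta\gamma\le2(\alpha+\beta)(\beta+\gamma)(\alpha+2\beta+\gamma).
\]
That inequality follows by multiplying three instances of the inequality of arithmetic and geometric means:
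\[
\alpha+\beta\ge3(\alpha^2\beta/4)^{1/3},\qquad \beta+\gamma\ge3(\beta\gamma^2/4)^{1/3},\qquad \alpha+2\beta+\gamma\ge3(2\alpha\beta\gamma)^{1/3}.
\]

For sharpness, take the profile with
\[
(y_w,z_w)=(y_u,z_u)=(3,2),\qquad (y_v,z_v)=(3,5),\qquad (y_\top,z_\top)=(4,5).
\]
The triple $(2,1,3)$ satisfies \eqref{eq:ne}, and it has $2R_0+9R_s=58$. After any random substitution, Bound \ref{bd:uvw} implies
\begin{align*}
2R_0+9R_s&\le11\min\{y'_w,z'_w\}-9y'_w+9(5+d'_u)\\
&\le\E\big[\,6z_{\Phi(w)}-4y_{\Phi(w)}+9(5+d_{\Phi(u)})\,\big],
\end{align*}
where we used $11\min\{y,z\}\le5y+6z$.

If $\Phi(w)\in\{\bot,w,u\}$, the first two terms in the brackets cancel and $d_{\Phi(u)}\le1$. If $\Phi(w)\in\{v,\top\}$, they sum to at most $18$; moreover $\Phi(u)\in\{v,\top\}$, so $d_{\Phi(u)}\le-1$. In both cases the bracket is at most $54$. So condition 2) of Claim \ref{cl:main} fails for every $\rho<58/54=29/27$.
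\end{IEEEproof}

\subsection{One-sided outer bounds}

Deleting one of the two sum-rate inequalities from Bound \ref{bd:uvw} leaves an outer bound in which only two auxiliaries matter. We call the two resulting regions the {\em one-sided} bounds; bounds of this type appear in \cite{lk07}. The UVW bound cannot be recovered by combining them with Bound \ref{bd:ne}.

\begin{claim}
There is a channel for which Bound \ref{bd:uvw} is strictly smaller than the intersection of Bound \ref{bd:ne} and the two one-sided bounds.
\end{claim}

\begin{IEEEproof}
Let $P$ be $P_5$ with one more element $s$, where $w<s<u$ and $s$ is incomparable with $v$. Take the profile
\[
\begin{array}{c|ccccc}
p & w & s & u & v & \top\\ \hline
(y_p,z_p) & (2,1) & (2,3) & (5,3) & (2,4) & (5,5)
\end{array}
\]
and let $R=(1,3,3)$. The substitution $(w,u,v)$ places $R$ in Bound \ref{bd:ne}. The equal mixture of $(w,u,\top)$ and $(s,u,\top)$ has $y'_w=z'_w=2$, and places $R$ in the one-sided bound that keeps the sum-rate inequality with $U$. The mixture of $(w,\top,v)$ and $(v,\top,v)$ with probabilities $\frac23$ and $\frac13$ does the same for the other one-sided bound.

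Suppose a random substitution places $R$ in Bound \ref{bd:uvw}. Since $R_s=7$, the sum-rate inequalities force $d'_w=0$, and $\Phi(u)=u$ and $\Phi(v)=v$ almost surely. Then $\Phi(w)\in\{\bot,w\}$, and $d'_w=0$ forces $\Phi(w)=\bot$. This contradicts $R_0=1$.

Now take the channels of Claim \ref{cl:real} with $Q=P_5$ and $\epsilon\to0$. For these channels the intersection contains multiples of $R$ that tend to $R$. If all these points lay in Bound \ref{bd:uvw}, the limiting argument in the proof of Claim \ref{cl:main} would give a random substitution of the kind just excluded.
\end{IEEEproof}

\subsection{A semi-deterministic channel}

The channels of Section \ref{se:con} are very large, so we also give a small example with a direct proof. Here the input consists of four bits $(X_1,X_2,X_3,X_4)$ with $(X_1,X_2)\ne(1,1)$. The outputs are
\[
Y=(X_1,S,L_S),\qquad Z=(X_2,X_3),
\]
where $S$ is uniform on $\{1,2,3\}$ and independent of the input, and $(L_1,L_2,L_3)=(X_3,X_4,X_3\oplus X_4)$. This is the product of the Blackwell channel and the four-input component used in \cite{ggny14}.

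\begin{claim}
For this channel the triple
\[
(R_0,R_1,R_2)=\Big(\tfrac12\log3-\tfrac23,\ \ 1,\ \ 1+\tfrac12\log3\Big)
\]
lies in Bound \ref{bd:ne} but not in Bound \ref{bd:uvw}. In particular, Bound \ref{bd:ne} is not tight for all semi-deterministic channels.
\end{claim}

\begin{IEEEproof}
Note that $R_0>0$ and $R_s=\log3+\frac43$. Take the input uniform. Let $W$ be $X_1$ erased independently with probability $\frac12$, and let $U=(X_1,X_4)$ and $V=Z$. Then $I(W;Y)\ge I(W;Z)=\frac12I(X_1;X_2)=R_0$, and
\begin{align*}
I(U,W;Y)&=\log3-\tfrac13, & I(X;Z|U,W)&=\tfrac53,\\
I(V,W;Z)&=\log3+\tfrac13, & I(X;Y|V,W)&=1.
\end{align*}
All the inequalities of Bound \ref{bd:ne} hold.

Now take any distribution in Bound \ref{bd:uvw}, and write $A=(U,W)$. We have
\begin{align*}
H(X_1,L_S|S)&\le H(X_1)+1,\\
H(X_1,L_S|S,A)&\ge H(X_1|A)+\tfrac23H(X_3|X_1,A),\\
H(Z|A)&\le H(X_1|A)+H(X_3|X_1,A)+H(X_2|X_1,X_3,A).
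\end{align*}
The second line holds because $L_2$ and $L_3$ together determine $X_3$. Therefore
\begin{align*}
I(A;Y)+I(X;Z|A)&\le H(X_1)+H(X_2|X_1,X_3,A)+1+\tfrac13H(X_3|X_1,A)\\
&\le H(X_1,X_2)+\tfrac43\ \le\ \log3+\tfrac43.
\end{align*}

Suppose the fourth inequality of Bound \ref{bd:uvw} holds with $R_s=\log3+\frac43$. Then $I(W;Y)\le I(W;Z)$, and equality holds throughout the last display. Thus $(X_1,X_2)$ is uniform on its three values, $(X_3,A)\to X_1\to X_2$ is a Markov chain, and $H(X_3|X_1,A)=1$. It follows that $X_3$ is independent of $(X_1,X_2,A)$. Hence
\[
I(W;X_1,X_2)=I(W;X_1)\le I(W;Y)\le I(W;Z)=I(W;X_2).
\]
So the law of $W$ given $(X_1,X_2)$ depends only on $X_1$, and also only on $X_2$. The value $00$ shares a coordinate with each of $01$ and $10$, so this law is constant. Thus $I(W;Z)=0$, which contradicts $R_0>0$.
\end{IEEEproof}

\section{Conclusion}

For regions of the form in Bound \ref{bd:gen}, an inclusion either has a proof by randomized substitution or fails on some channel, and an algorithm tells which. With a common message, the UVW bound, and hence the New-Jersey bound, strictly improves on the Nair--El Gamal bound, with worst-case ratio $29/27$.

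Our results concern inclusion over all finite alphabets. We do not know the worst-case ratios for a fixed input alphabet, or whether a similar criterion exists for regions that contain terms such as $I(U;V|W)$.

\end{document}
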